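# Root-n Inference on Variance Not Explained by the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on $p\ge2$ covariates in which the variance is an unknown function of the unknown mean, plus a linear term in all covariates but the first. The linear term vanishes exactly when the variance is a function of the mean. We assume that the mean and the positive design density have Hölder smoothness $s>1$, that the mean has positive slope in the first covariate, that the mean–variance relation has smoothness $\gamma\ge2$, and that the errors are nondegenerate with exponential tails. If $p<2s\min(2,s+\gamma-2)$, we construct a root-$n$ estimator of the linear coefficients and a uniformly valid Wald test. A weighted version is semiparametric efficient under normal errors. If the inequality is strictly reversed, every estimator and every test loses a power of $n$ in the minimax sense. For $\gamma=2$ the critical smoothness is therefore $\max\{p/4,(p/2)^{1/2}\}$, whereas the usual $n^{-1/4}$ rule asks for $p/2$. The case of equality is left open.

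**Keywords:** Dispersion effect; Generated covariate; Higher-order influence function; Mean–variance relation; Minimax lower bound; Partially linear model; Variance function estimation.

## 1 Introduction

This paper concerns heteroscedastic regression in which part of the variance is determined by the mean and part is not. We observe $n$ independent copies of $(X,Y)$, with $X\in[0,1]^p$, $p\ge2$, and

$$Y=\mu(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1}$$

$$v(X)=\operatorname{var}(Y\mid X)=V\{\mu(X)\}+\zeta^Tw(X),\qquad w(X)=(X_2,\dots,X_p)^T.\tag{2}$$

The functions $\mu$ and $V$, the design density and the conditional law of $\varepsilon$ are unknown. The covariate $X_1$ increases the mean and affects the variance only through the mean. This identifies $\zeta$, and the variance is a function of the mean if and only if $\zeta=0$. In the language of quality improvement, $\zeta$ collects the dispersion effects that the mean does not induce (Box, 1988).

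Lian, Liang and Carroll (2015) gave the mean and the variance separate partially linear single-index forms. By comparing the two sets of coefficients, they concluded that the variance of ozone levels is not a function of the mean. Such a comparison depends on those forms, which exclude most mean–variance relations. If $\mu=m(u)+t$ for two linearly independent indices $u$ and $t$, the Hessian of $G(\mu)$ in $(u,t)$ has determinant $G'G''m''$. A partially linear single-index function has a Hessian of rank at most one. Hence even a power-of-the-mean variance usually lies outside their model. We ask when their question can be answered at the parametric rate with no structural model for $\mu$ or $V$.

Carroll (1982) and Chiou and Müller (1999) allowed an unknown $V$ with a parametric mean. Dette and Wieczorek (2008) tested a quadratic $V$ with a nonparametric mean of one covariate. When both functions are unknown, (2) is a partially linear model with a nonparametrically generated covariate. Related models were studied by Ahn and Powell (1993), Hahn and Ridder (2013), Escanciano *et al.* (2014) and Mammen *et al.* (2016). Estimation of the nonparametric part was studied by Mammen *et al.* (2012) and Wu *et al.* (2026). As far as we know, the root-$n$ results in this literature treat the squared first-stage error as negligible. For a mean of smoothness $s$, this calls for $s>p/2$.

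A second literature shows that a rough mean can imitate variance (Wang *et al.*, 2008; Cai *et al.*, 2009; Kotekal and Kundu, 2023). For a constant variance the root-$n$ threshold is $s=p/4$. See Robins *et al.* (2008), and Aronow and Lopatto (2026) and Dobriban *et al.* (2026) for rates below that threshold. These results do not decide the present problem. A relation $V$ with two derivatives supplies no third-order Taylor bound, and it must itself be estimated from a covariate that is never observed.

Our main result is that the boundary for root-$n$ inference on $\zeta$ is

$$p=2s\min(2,\ s+\gamma-2).\tag{3}$$

Here $\mu$ and the design density have smoothness $s>1$, and $V$ has smoothness $\gamma\ge2$. The design density and the slope of $\mu$ in $X_1$ are bounded away from zero, and the errors are nondegenerate with exponential tails. For smaller $p$, uniform root-$n$ inference is possible. For larger $p$, it is impossible even with a known design and normal errors. With $s=\gamma=2$, root-$n$ inference is thus possible for $p\le7$ and impossible for $p\ge9$, while the condition $s>p/2$ stops at $p=3$.

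The term $s+\gamma-2$ has a different source from the known threshold $p/4$. An undetectable ripple in the mean can resonate with a ripple in $V$ and produce a smooth trend in the variance.

Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their scope. Assumptions and proofs are collected in the Appendix.

## 2 Estimation Methods

### 2.1 Outline

The construction has four parts.

- Estimate the mean and the design density.
- Choose weights that annihilate every function of the estimated mean.
- Correct the residuals, to third order, for the error in the estimated mean.
- Update $V$ and $\zeta$ together a fixed number of times.

The corrections are higher-order influence function terms in the sense of Robins *et al.* (2008), computed from separate subsamples as in Newey and Robins (2018). The use of several resolutions for a cubic term goes back to Kerkyacharian and Picard (1996). Here each frequency band of $V$ receives its own resolution, and the remaining bias is controlled through its oscillation as well as its size.

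### 2.2 Preliminaries

Put $\Phi(u)=V(u)+u^2$, so that

$$E(Y^2\mid X)=\Phi\{\mu(X)\}+\zeta^Tw(X).\tag{4}$$

Let $f$ be the design density and let $\mathcal X_L=[1/L,1-1/L]^p$ for $L\ge3$. The norms $\|\cdot\|_r$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. For $t>0$ and $k=\lceil t\rceil-1$, the norm $\|g\|_{C^t}$ is the largest of the suprema of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of those of order $k$.

Fix $B\ge10$. Call a function $g$ on $[0,1]^p$ *regular* if $\|g\|_{C^s}\le B$ and $\partial_1g\ge1/B$. For regular $g$ and integrable $F$, define the function $g_*F$ on $\mathbb R$ by

$$\int F(x)H\{g(x)\}\,dx=\langle g_*F,H\rangle\quad\text{for all bounded }H.$$

Set

$$\kappa=\min(2,s+\gamma-2)\in(1,2],\qquad m=\lfloor n/\log n\rfloor,\qquad \delta=n^{-s/(2s+p)}\log n.$$

Let $\lambda$ be the largest power of two with $\lambda^{\kappa+1}\le n^{-1/2}(\log n)^{-2}$. The letter $b$ ranges over $1,1/2,\dots,\lambda$, and

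$$A_b=\lambda^{(\kappa+1)/2}b^{-(\kappa-1)/4},\qquad h_b=A_b^{1/s}.$$

Take a compactly supported orthonormal wavelet system on $\mathbb R$ with more than $2s+4$ continuous derivatives and vanishing moments (Daubechies, 1992). Let $\Pi_b$ be the projection onto the scaling functions at scale $b$. Write $\Pi=\Pi_\lambda$, with orthonormal scaling functions $\phi_j$. A function $W$ in the range of $\Pi$ is the sum of its bands $W^{[1]}=\Pi_1W$ and $W^{[b]}=(\Pi_b-\Pi_{2b})W$, $b<1$.

We set aside a fixed number of disjoint auxiliary subsamples of size $m$. The remaining observations form the main sample $\mathcal S$, so that $|\mathcal S|/n\to1$.

### 2.3 Initial Estimates of the Mean and the Design

On one auxiliary subsample, estimate $f$ and $\mu f$ by orthogonal series of piecewise polynomials of degree $\lceil s\rceil$, on cubes with side of order $(\log m/m)^{1/(2s+p)}$. Their ratio estimates $\mu$. Bernstein's inequality and a union bound give the usual uniform error of order $(\log m/m)^{s/(2s+p)}=o(\delta)$; compare Stone (1982).

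Replace the estimates by nearest points, in the supremum norm, such that $\hat\mu$ is regular, $\|\hat f\|_{C^s}\le B$ and $\hat f\ge1/B$. This at most doubles the errors. With probability tending to one uniformly over the model,

$$\|\hat\mu-\mu\|_\infty+\|\hat f-f\|_\infty\le\delta.\tag{5}$$

### 2.4 Weights

A function $a$ with values in $\mathbb R^{p-1}$ is *$L$-admissible* if it is supported in $\mathcal X_L$ and

$$\|a\|_{C^{s-1}}\le L,\qquad \hat\mu_*a=0,\qquad \int aw^T=I.$$

For a fixed smooth probability density $\varphi$ supported in $\mathcal X_3$, integration by parts shows that

$$a_j=\frac{\partial_j\hat\mu\,\partial_1\varphi-\partial_1\hat\mu\,\partial_j\varphi}{\int\varphi\,\partial_1\hat\mu},\qquad j=2,\dots,p,\tag{6}$$

is $L$-admissible for all $L\ge L_0(p,s,B)$.

Fix $L\ge L_0$ and an $L$-admissible $a$. Let $\omega$ be smooth, with values in $[0,1]$, equal to one on $\mathcal X_{2L}$ and supported in $\mathcal X_{3L}$. Put $q=\hat\mu_*\omega$. Let $\mathcal U$ be the interval $\hat\mu(\mathcal X_L)$ and $\mathcal U^+$ its open $(4BL)^{-1}$-neighborhood. Lemma 2 shows that $q$ is bounded away from zero on $\mathcal U^+$. For $G$ supported in $\mathcal U^+$, define

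$$\mathcal LG=F-a^T\!\int Fw,\qquad\text{where } F=\omega\cdot(G/q)(\hat\mu).$$

Then $\hat\mu_*\mathcal LG=G$ and $\int(\mathcal LG)w=0$.

### 2.5 Corrected Residuals

Write $\hat\varepsilon=Y-\hat\mu(X)$. Let $K$ be a smooth compactly supported kernel on $\mathbb R^p$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=h^{-p}K(\cdot/h)$. Let $\mathbb P_0,\dots,\mathbb P_3$ denote averages over four fresh subsamples, and set

$$\hat e_{i,b}(x)=\mathbb P_i\{K_{h_b}(x-X)\,\hat\varepsilon/\hat f(X)\},\qquad i=1,2,3.$$

For a trial value $(W,z)$ of $(\Phi,\zeta)$, with $W$ in the range of $\Pi$, define

$$U^{(1)}=Y^2-z^Tw-W(\hat\mu)-W'(\hat\mu)\hat\varepsilon,\tag{7}$$

$$U^{(2)}=-\tfrac12W''(\hat\mu)\,\hat e_{1,1}(2\hat\varepsilon-\hat e_{2,1})-\tfrac16\sum_b(W^{[b]})'''(\hat\mu)\,\hat e_{1,b}\hat e_{2,b}(3\hat\varepsilon-2\hat e_{3,b}),\tag{8}$$

with all functions evaluated at $X$. For a weight $F$, put $R^{(i)}(F)=\mathbb P_0(FU^{(i)}/\hat f)$ and $R=R^{(1)}+R^{(2)}$.

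### 2.6 Updated Estimation of the Variance Function

Fix an integer $N$. Choose smooth cutoffs $\eta_0,\dots,\eta_N$, with values in $[0,1]$ and derivative bounds not depending on the data, whose supports are intervals in $\mathcal U^+$. We require that $\eta_{k-1}=1$ on a neighborhood of the support of $\eta_k$, and that $\eta_N=1$ on a neighborhood of $\mathcal U$. These neighborhoods have fixed width.

Start from $W_0=0$ and $\zeta_0=0$. For $k=1,\dots,N$, let $R_k$ be the functional $R$ computed at $(W_{k-1},\zeta_{k-1})$ from four fresh subsamples, and set

$$\zeta_k=\zeta_{k-1}+R_k(a),\qquad W_k=\sum_j\big[\langle W_{k-1},\eta_k\phi_j\rangle+R_k\{\mathcal L(\eta_k\phi_j)\}\big]\phi_j.\tag{9}$$

In the last step, $\mathbb P_0$ is the average over $\mathcal S$. The estimator is $\hat\zeta=\zeta_N$.

Let $\hat\psi$ be the residual (7) at $(W_{N-1},\zeta_{N-1})$. The covariance estimate $\hat\Omega$ is the average of $aa^T\hat\psi^2/\hat f^2$ over $\mathcal S$.

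### 2.7 More Efficient Estimation

Run $N-1$ steps of (9) with the weight (6) to obtain a preliminary $\hat\psi$. Let $\hat Q(a)$ be the average of $|a|^2\hat\psi^2/\hat f^2$ over a further auxiliary subsample. Let $\hat a$ be a measurable minimizer of $\hat Q$ over the $L$-admissible weights, which form a compact set in the supremum norm. Repeating Section 2.6 on fresh subsamples with $a=\hat a$ gives $\hat\zeta_{\rm opt}$.

## 3 Asymptotic Results

Throughout, $p\ge2$, $s>1$ and $\gamma\ge2$. Let $\mathcal P$ be the set of laws that satisfy (1)–(2) and Assumptions A in the Appendix. These are the smoothness, slope, tail and nondegeneracy conditions described after (3). Define

$$\psi=\varepsilon^2-v(X)-V'\{\mu(X)\}\varepsilon,\qquad \Sigma(X)=E(\psi^2\mid X).$$

### 3.1 Estimation and Testing at the Parametric Rate

**Theorem 3.1** *Suppose that $p<2s\min(2,s+\gamma-2)$. Fix $L\ge L_0$, and let $a$ be an $L$-admissible weight that does not depend on the subsamples used in (9). If the fixed integer $N$ exceeds a constant depending only on $(p,s,\gamma)$, then, uniformly over $\mathcal P$,*

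$$n^{1/2}(\hat\zeta-\zeta)=n^{-1/2}\sum_{i\in\mathcal S}\frac{a(X_i)}{f(X_i)}\psi_i+o_p(1),\tag{10}$$

$$n^{1/2}\hat\Omega^{-1/2}(\hat\zeta-\zeta)\to\text{Normal}(0,I).$$

*Comparing $n\hat\zeta^T\hat\Omega^{-1}\hat\zeta$ with a $\chi^2_{p-1}$ quantile therefore tests whether the variance is a function of the mean, with uniformly correct asymptotic level. The power tends to one along every sequence in $\mathcal P$ with $n^{1/2}|\zeta|\to\infty$.*

For the next result, put

$$\bar w(\mu)=\frac{E(w/\Sigma\mid\mu)}{E(1/\Sigma\mid\mu)},\qquad \tilde w=w-\bar w(\mu),\qquad \mathcal I=E(\tilde w\tilde w^T/\Sigma).$$

**Theorem 3.2** *Under the conditions of Theorem 3.1 on $(p,s,\gamma,N)$, there is a deterministic sequence $L=L_n\to\infty$ such that, for every fixed law in $\mathcal P$, the matrix $\mathcal I$ is positive definite and*

$$n^{1/2}(\hat\zeta_{\rm opt}-\zeta)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}\frac{\tilde w(X_i)\psi_i}{\Sigma(X_i)}+o_p(1)\to\text{Normal}(0,\mathcal I^{-1}).$$

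*If $Y$ is normal given $X$ and the inequalities in Assumptions A hold with a smaller $B$, then $\hat\zeta_{\rm opt}$ is semiparametric efficient. This is so even relative to the model in which $f$ and normality are known.*

**Remark 1** The term $-V'(\mu)\varepsilon$ in $\psi$ is the familiar first-order price of a generated covariate; see Hahn and Ridder (2013). The theorems show that there is no further price below the boundary (3), including cases where the mean cannot be estimated at the rate $n^{-1/4}$.

### 3.2 Sharpness of the Threshold

**Theorem 3.3** *Suppose that $p>2s\min(2,s+\gamma-2)$. Let $\mathcal P'\subset\mathcal P$ consist of the laws with uniform design and conditionally normal errors. There is an $\alpha>0$ such that every sequence of tests satisfies*

$$\liminf_{n\to\infty}\Big\{\sup_{P\in\mathcal P':\ \zeta=0}P(\text{reject})+\sup_{P\in\mathcal P':\ |\zeta|\ge n^{-1/2+\alpha}}P(\text{accept})\Big\}\ge1.$$

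*In particular, no estimator of $\zeta$ has error $o_p(n^{-1/2+\alpha})$ uniformly over $\mathcal P'$.*

**Remark 2** The table gives the critical value of $s$, within our range $s>1$.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|---|
| $n^{-1/4}$ rule | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 6 |
| Threshold, $\gamma=2$ | 1.22 | 1.41 | 1.58 | 1.73 | 1.87 | 2 | 3 |
| Threshold, $\gamma\ge3$ | 1 | 1 | 1.25 | 1.5 | 1.75 | 2 | 3 |

For $\gamma=2$ and $3\le p\le7$, there is thus a range of $s$ in which a constant variance is root-$n$ estimable but $\zeta$ is not.

**Remark 3** An informal calculation explains the second branch of (3). A component of $V$ with wavelength $\ell$ has amplitude at most $\ell^\gamma$. It nearly cancels when $V(\mu)$ is averaged along $x_1$, unless $\mu$ has a ripple of the same wavelength. Such a ripple has amplitude at most $\ell^s$, so it shifts the phase by $\ell^{s-1}$ and leaves an average of order $\ell^{s+\gamma-1}$. Components with $\ell$ well above $\delta$ can be estimated and removed. For those well below $\delta$, the phase can be hidden. Ignoring logarithms, $\delta^{s+\gamma-1}=n^{-1/2}$ gives $p=2s(s+\gamma-2)$.

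## 4 Discussion and Extensions

The proof of (10) uses $Y^2$ only through (4) and moment bounds. It applies equally to a second response $Z$ with bounded conditional variance and $E(Z\mid X)=\Phi\{E(Y\mid X)\}+\zeta^Tw$, where $\Phi$ is bounded in $C^\gamma$. In that case $\psi=Z-E(Z\mid X)-\Phi'(\mu)\varepsilon$.

Several questions remain. We do not treat equality in (3), which includes $s=\gamma=2$ with $p=8$. We do not find the exact rate beyond the boundary, or the threshold for $\gamma<2$ or for a design density rougher than the mean. The null hypothesis does not depend on the scale on which dispersion effects are additive, but our estimation theory covers only the scale in (2). Finally, the estimator uses $(s,\gamma,B)$ and many subsamples. It is designed to locate the boundary, and its finite-sample behavior has not been studied.

## Appendix

### A.1 Assumptions

**Assumptions A:**

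- **A1** The design density satisfies $f\ge1/B$ and $\|f\|_{C^s}\le B$ on $[0,1]^p$.
- **A2** The mean is regular: $\|\mu\|_{C^s}\le B$ and $\partial_1\mu\ge1/B$.
- **A3** $\|V\|_{C^\gamma}\le B$ on $\mathbb R$, and $|\zeta|\le B$.
- **A4** $E\{\exp(|Y|/B)\mid X\}\le B$ and $\Sigma(X)\ge1/B$.

### A.2 Preliminary Results

In Sections A.2 and A.3 we assume $p<2s\kappa$ and take $n$ large. We condition on $(\hat f,\hat\mu,a)$ and assume (5). Constants $C$ depend only on $(p,s,\gamma,B,L,N)$ and the fixed kernels and cutoffs. The notation $x\ll y$ means $x\le Cn^{-c}y$, where $c>0$ depends only on $(p,s,\gamma)$.

If $\gamma\ge3$, we replace it by $\max(2,4-s)$, which leaves $\kappa$ unchanged. Thus we may assume

$$2\le\gamma<\kappa+1\le\min(3,\ s+\gamma-1).$$

Put $e=\mu-\hat\mu$ and $\varpi=f/\hat f$. Both are bounded in $C^s$, and $|e|+|1-\varpi|\le C\delta$.

We use two groups of standard facts. The first concerns Hölder norms (Hörmander, 1976, Appendix A). Products satisfy

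$$\|gh\|_{C^t}\le C(\|g\|_{C^t}\|h\|_\infty+\|g\|_\infty\|h\|_{C^t}).$$

Composition with a map bounded in $C^s$ is a bounded operation on $C^t$ for $t\le s$. A univariate map bounded in $C^s$, with derivative bounded below, has an inverse bounded in $C^s$.

The second group concerns wavelets (Härdle *et al.*, 1998). The operator $\Pi_b$ enlarges supports by at most $Cb$, and is uniformly bounded on every $L^r$ and on $C^{s-1}$. Moreover,

$$\|g-\Pi_bg\|_\infty\le Cb^t\|g\|_{C^t}\quad(t=s-1,\gamma),\qquad \|(g-\Pi_bg)'\|_\infty\le Cb^{\gamma-1}\|g\|_{C^\gamma}.$$

Functions $W$ in its range satisfy $\|W^{(j)}\|_r\le Cb^{-j}\|W\|_r$ for $j\le4$.

**Lemma 1** *Let $\tau_b^2=\delta^2+(mh_b^p)^{-1}$. Then:*

1. *$\delta\ll\lambda$ and $\delta^2\le A_b\le\lambda$.*
2. *$\tau_1\ll\lambda^{2-\kappa}$ and $\tau_b^2\ll b\lambda^{2-\kappa}$.*
3. *$A_b^2/b\le\lambda^\kappa$ if $b\ge\lambda^{2/3}$, and $b^{\kappa-1}A_b\le\lambda^\kappa$ if $b\le\lambda^{2/3}$.*

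*Proof.* The inequality $p<2s\kappa$ is equivalent to $s/(2s+p)>1/(2\kappa+2)$. Also $\lambda^{3/2}\le A_b\le\lambda^{(\kappa+3)/4}$. This proves part 1.

Put $\vartheta=(2-\kappa)(1+\kappa)/2\ge2-\kappa$. Since $p/s<2\kappa$, $A_b\le\lambda$ and $m^{-1}\le C\lambda^{2\kappa+2}(\log n)^5$,

$$(mh_b^p)^{-1}\ll\lambda^{2\kappa+2}A_b^{-2\kappa}=\lambda^{2\vartheta}b^{1-\vartheta}\le b\lambda^{\vartheta}.$$

Part 2 follows, using the middle expression for $\tau_1$.

Part 3 follows from $A_b^2/b=\lambda^{\kappa+1}b^{-(\kappa+1)/2}$ and $b^{\kappa-1}A_b=\lambda^{(\kappa+1)/2}b^{3(\kappa-1)/4}$. ∎

**Lemma 2** *Let $g$ be regular, and let $F$ and $G$ be supported in $\mathcal X_{4L}$. Then $\|H(g)\|_r\le C\|H\|_r$ for every $H$, and $\|g_*F\|_{C^{s-1}}\le C\|F\|_{C^{s-1}}$. For $b<1$ and $j\le4$,*

$$\Big|\int FG\,(W^{[b]})^{(j)}(g)\Big|\le Cb^{-j}\|W^{[b]}\|_\infty\|F\|_{C^{s-1}}\big(b^{s-1}\|G\|_\infty+b^s\|G\|_{C^s}\big).\tag{A.1}$$

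*Furthermore, $q\ge1/C$ on $\mathcal U^+$, and $\mathcal L$ is bounded in each of the norms $L^1$, $L^2$ and $C^{s-1}$.*

*Proof.* Fix $x'=(x_2,\dots,x_p)$ and substitute $u=g(x_1,x')$. Then $F/\partial_1g$ and $G$ become compactly supported functions $F^\circ$ and $G^\circ$ of $u$, with

$$\|F^\circ\|_{C^{s-1}}\le C\|F\|_{C^{s-1}},\qquad \|G^\circ\|_{C^s}\le C\|G\|_{C^s}.$$

The Jacobian is at most $B$, and $g_*F=\int F^\circ dx'$. This gives the first two claims.

On the range of $g$, the function $(W^{[b]})^{(j)}$ is a sum of $O(1/b)$ differentiated wavelets. Each is supported on an interval of length $Cb$, is bounded by $Cb^{-j}\|W^{[b]}\|_\infty$, and annihilates polynomials of degree at most $2s$. On such an interval, let $P_1$ and $P_2$ be the Taylor polynomials of $F^\circ$ and $G^\circ$. Then

$$|F^\circ G^\circ-P_1P_2|\le|F^\circ-P_1||G^\circ|+|P_1||G^\circ-P_2|\le C\|F\|_{C^{s-1}}(b^{s-1}\|G\|_\infty+b^s\|G\|_{C^s}).$$

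Summing over the wavelets and integrating over $x'$ gives (A.1).

Finally, let $u$ be within $(4BL)^{-1}$ of $\hat\mu(x^0)$, where $x^0\in\mathcal X_L$. If $|x'-x^{0\prime}|_\infty\le(4pB^2L)^{-1}$, the segment $|x_1-x_1^0|\le(2L)^{-1}$ lies in $\mathcal X_{2L}$ and contains a point where $\hat\mu=u$. Hence $q(u)\ge1/C$. Since also $\|q\|_{C^{s-1}}\le C$, the bounds on $\mathcal L$ follow. ∎

In the next two lemmas, $(W,z)$ is fixed, $W$ is in the range of $\Pi$, and $F$ is supported in $\mathcal X_{3L}$. Some conclusions use the condition

$$\|W^{[b]}\|_\infty\le Cb^\gamma\quad\text{for all }b.\tag{A.2}$$

**Lemma 3** *There is a linear operator $\mathcal E$ such that*

$$E\,R(F)=\int F\varpi\{(\Phi-W)(\mu)+(\zeta-z)^Tw+\mathcal EW\}.\tag{A.3}$$

*On $\mathcal X_{3L}$ it satisfies $\|\mathcal EW\|_r\ll\|W\|_r$ for $r=2,\infty$. Under (A.2),*

$$\|\mathcal EW\|_\infty\le C\lambda^\gamma,\qquad \Big|\int F\,\mathcal EW\Big|\le C\|F\|_{C^{s-1}}\lambda^{\kappa+1}\log n.\tag{A.4}$$

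*Proof.* The mean of $\hat e_{i,b}$ is $\bar e_b=K_{h_b}*(\varpi e)$. On $\mathcal X_{4L}$, the difference $r_b=e-\bar e_b$ satisfies $\|r_b\|_{C^s}\le C$ and $|r_b|\le C(\delta^2+h_b^s)\le CA_b$. We have

$$\bar e_b(2e-\bar e_b)=e^2-r_b^2,\qquad \bar e_b^2(3e-2\bar e_b)=e^3-G_b,\qquad G_b=r_b^2(3e-2r_b).$$

Independence of the subsamples and Taylor's formula give (A.3), with

$$\mathcal EW=\tfrac12W''(\hat\mu)r_1^2+\tfrac16\sum_b(W^{[b]})'''(\hat\mu)G_b+\tfrac16\int_0^1(1-t)^3W^{(4)}(\hat\mu+te)e^4\,dt.$$

Every $\hat\mu+te$ is regular. By Lemmas 1 and 2,

$$\|\mathcal EW\|_r\le C\|W\|_r\Big(\lambda^{\kappa-1}+\sum_bb^{-3}\delta\lambda^2+\delta^4\lambda^{-4}\Big)\ll\|W\|_r.$$

Here we used $|r_b|\le C\delta$ for the last factor of $G_b$.

Now assume (A.2). The three terms of $\mathcal EW$ are bounded by $C\lambda^{\kappa+1}\log n$, $C\sum_bb^{\gamma-3}\lambda^3$ and $C\sum_bb^{\gamma-4}\lambda^4$. Each is $O(\lambda^\gamma)$, and the first already satisfies the second bound in (A.4). Since there are $O(\log n)$ bands, it remains to bound the integral of $F$ against each band of the other two terms by $C\lambda^{\kappa+1}$, when $\|F\|_{C^{s-1}}\le1$.

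For the cubic term, $\|G_b\|_\infty\le C\lambda A_b^2$ and $\|G_b\|_{C^s}\le C\lambda A_b$. If $b\ge\lambda^{2/3}$, the supremum bound gives $Cb^{-1}\lambda A_b^2\le C\lambda^{\kappa+1}$. Otherwise, multiply $G_b$ by a fixed cutoff that equals one on $\mathcal X_{3L}$ and is supported in $\mathcal X_{4L}$, and apply (A.1). Since $A_b\le b$, this gives

$$Cb^{s+\gamma-3}\lambda A_b\le Cb^{\kappa-1}\lambda A_b\le C\lambda^{\kappa+1}.$$

For the quartic term, $\|e^4\|_\infty\le\lambda^4$ and $\|e^4\|_{C^s}\le C\lambda^3$. The band $b=1$ contributes $O(\lambda^4)$. For $b<1$, (A.1) with the same cutoff gives

$$Cb^{s+\gamma-4}\lambda^3\le Cb^{\kappa-2}\lambda^3\le C\lambda^{\kappa+1}.\qquad∎$$

**Lemma 4** *Define the seminorms*

$$\Gamma(W)=\tau_1\|W''\|_\infty+\sum_b\tau_b^2\|(W^{[b]})'''\|_\infty,\qquad \Lambda(W)=\|W\|_\infty+\|W'\|_\infty+\Gamma(W).$$

*Then*

$$\operatorname{sd}R^{(2)}(F)\le Cm^{-1/2}\|F\|_2\Gamma(W),\qquad \operatorname{sd}R(F)\le Cm^{-1/2}\|F\|_2\{1+|z|+\Lambda(W)\}.$$

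*Moreover $\Lambda(W)\ll\lambda^{-\kappa}\|W\|_\infty$. Under (A.2), $\Lambda(W)\le C$ and $\Gamma(W)\ll1$.*

*Proof.* Fix $b$ and drop it from the notation. We have $E\hat e_i(x)^2\le C\tau^2$, $|\bar e|\le C\tau$ and $\tau\le1$. We claim that, for deterministic $G$ supported in $\mathcal X_{3L}$,

$$\operatorname{var}\int G\hat e_1\cdots\hat e_j\le Cm^{-1}\|G\|_2^2\tau^{2(j-1)},\qquad j=1,2,3.$$

Given $\hat e_1,\dots,\hat e_{j-1}$, the integral is a sample mean. By Young's inequality its conditional variance is at most $Cm^{-1}\|G\hat e_1\cdots\hat e_{j-1}\|_2^2$. Its conditional mean has the same form, with $j-1$ factors and weight $G\bar e$. The claim follows by induction.

The terms of $R^{(2)}$ have the forms $\mathbb P_0(G\hat e_1\cdots\hat e_{j-1}\hat\varepsilon/\hat f)$ and $\mathbb P_0(G\hat e_1\cdots\hat e_j/\hat f)$, with $j=2,3$. Given the $\hat e_i$, their expected conditional variances are at most $Cm^{-1}\|G\|_2^2\tau^{2(j-1)}$. The claim, with weights $G\varpi e$ and $G\varpi$, gives the same bound for the variances of their conditional means. Summing standard deviations bounds $R^{(2)}$, and $R^{(1)}$ is an ordinary sample mean.

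The remaining assertions follow from part 2 of Lemma 1, the wavelet derivative bounds and $\kappa>1$. ∎

### A.3 Proof of Theorem 3.1

The update (9) is affine in $(W_{k-1},\zeta_{k-1})$ and uses fresh data. Hence the means $(\bar W_k,\bar\zeta_k)$ obey (9) with $R_k$ replaced by (A.3). Put

$$H_k=\Phi-\bar W_k,\qquad D_k=\Pi(\eta_k\Phi)-\bar W_k,\qquad \Delta_k=\zeta-\bar\zeta_k,$$

$$T_k=H_k(\hat\mu)-\varpi H_k(\mu)+(1-\varpi)\Delta_k^Tw-\varpi\,\mathcal E\bar W_k.$$

For $G$ in the range of $\Pi$ and $d\in\mathbb R^{p-1}$, let $F=\mathcal L(\eta_kG)+d^Ta$. Then $\hat\mu_*F=\eta_kG$ and $\int Fw=d$. Consequently,

$$\langle D_k,G\rangle+d^T\Delta_k=\int FT_{k-1}.\tag{A.5}$$

**Step 1: a uniform bound on the bias.** On the support of $F$, both $\hat\mu$ and $\mu$ lie in an interval on which $\eta_{k-1}=1$. On that interval, $H_{k-1}=D_{k-1}+(I-\Pi)(\eta_{k-1}\Phi)$, so

$$|H_{k-1}|+\lambda|H_{k-1}'|\le C(\|D_{k-1}\|_\infty+\lambda^\gamma).$$

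Also $\Pi(\eta_{k-1}\Phi)$ satisfies (A.2). Lemma 3 and $\delta\ll\lambda$ therefore give, on the support of $F$,

$$|T_{k-1}|\le C\lambda^\gamma+Cn^{-c}(\|D_{k-1}\|_\infty+|\Delta_{k-1}|).$$

We have $\|F\|_1\le C(\|G\|_1+|d|)$, and $\Pi$ is bounded on $L^1$. By (A.5) and duality, the same bound holds for $\|D_k\|_\infty+|\Delta_k|$. The starting values are bounded. Hence there is an $N_1$, depending only on $(p,s,\gamma)$, such that

$$\|D_k\|_\infty+|\Delta_k|\le C\lambda^\gamma\qquad(N_1\le k\le N).\tag{A.6}$$

For these $k$, the function $\bar W_k$ satisfies (A.2).

**Step 2: the bias of $\hat\zeta$.** Let $M$ be supported within $C\lambda$ of $\mathcal U$, and put $J_k(M,d)=\langle H_k,M\rangle+d^T\Delta_k$. Every $\eta_k$ equals one on the supports of $M$ and $\Pi M$. Apply (A.5) with $G=\Pi M$, so that $F=\mathcal L\Pi M+d^Ta$. This yields

$$J_k(M,d)=J_{k-1}(M',d')+\langle(I-\Pi)(\eta_k\Phi),(I-\Pi)M\rangle-\int F\varpi\,\mathcal E\bar W_{k-1},\tag{A.7}$$

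where

$$M'=\hat\mu_*F-\mu_*(\varpi F),\qquad d'=\int F(1-\varpi)w.$$

The function $M'$ is again supported within $C\lambda$ of $\mathcal U$.

Suppose that $\|M\|_{C^{s-1}}+|d|\le C$. By Lemma 2, $F$ and $M'$ are also bounded in $C^{s-1}$, and $|d'|\le C\delta\|F\|_1$. For $k>N_1$, the last two terms of (A.7) are $O(\lambda^{\gamma+s-1})$ and, by (A.4), $O(\lambda^{\kappa+1}\log n)$.

Next, for any $G$ with $\|G\|_\infty\le1$,

$$|\langle\Pi M',G\rangle|=\Big|\int F\{(\Pi G)(\hat\mu)-\varpi(\Pi G)(\mu)\}\Big|\le C(\delta/\lambda)\|F\|_1.$$

Together with $\|(I-\Pi)M'\|_1\le C\lambda^{s-1}$, this gives

$$\|M'\|_1+|d'|\le C\lambda^{s-1}+C(\delta/\lambda)(\|M\|_1+|d|).$$

Start at $k=N$ with $M=0$ and a unit vector $d$, and iterate (A.7) down to $k=N_1$. The number of steps is fixed, so all the $C^{s-1}$ norms stay bounded. If $N-N_1$ is large enough, the final pair satisfies $\|M\|_1+|d|\le C\lambda^{s-1}$. By (A.6), its value of $J_{N_1}$ is $O(\lambda^{s-1+\gamma})$. Since $s+\gamma-1\ge\kappa+1$,

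$$|\Delta_N|\le C\lambda^{\kappa+1}\log n=o(n^{-1/2}).\tag{A.8}$$

**Step 3: fluctuations.** Put $\tilde W_k=W_k-\bar W_k$ and $\tilde\zeta_k=\zeta_k-\bar\zeta_k$. Let $\xi_k$ be $R_k$ minus its conditional mean given the earlier steps. With $F$ as in (A.5),

$$\langle\tilde W_k,G\rangle+d^T\tilde\zeta_k=\int F\tilde T_{k-1}+\xi_k(F),\tag{A.9}$$

where $\tilde T_k=\tilde W_k(\hat\mu)-\varpi\tilde W_k(\mu)+(1-\varpi)\tilde\zeta_k^Tw+\varpi\mathcal E\tilde W_k$.

Write $\tilde W_k(\mu)-\tilde W_k(\hat\mu)=e\int_0^1\tilde W_k'(\hat\mu+te)dt$. Lemmas 2 and 3 give $\|\tilde T_k\|_2\ll\|\tilde W_k\|_2+|\tilde\zeta_k|$ on $\mathcal X_{3L}$. Thus $\int F\tilde T_k$ is a deterministic linear functional of $(\tilde W_k,\tilde\zeta_k)$, with norm $\ll\|F\|_2$.

Let $\sigma_k$ be the supremum of the standard deviation of the left side of (A.9) over $\|G\|_2+|d|\le1$. By the Riesz representation, $\operatorname{sd}\int F\tilde T_k\ll\|F\|_2\sigma_k$. Since $\tilde W_k$ involves $O(1/\lambda)$ scaling functions,

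$$E\|\tilde W_k\|_\infty^2\le C\lambda^{-1}\sum_jE\langle\tilde W_k,\phi_j\rangle^2\le C\lambda^{-2}\sigma_k^2.\tag{A.10}$$

By Lemma 4, the root mean square of $m^{-1/2}\Lambda(\tilde W_k)$ is $\ll m^{-1/2}\lambda^{-\kappa-1}\sigma_k$. It is therefore $\ll\sigma_k$, because $m^{-1/2}\lambda^{-\kappa-1}=O\{(\log n)^{5/2}\}$. Applying Lemma 4 conditionally to $\xi_k$ in (A.9), we obtain

$$\sigma_k\le Cn^{-c}\sigma_{k-1}+Cm^{-1/2}\{1+\Lambda(\bar W_{k-1})\}.$$

Here $\sigma_0=0$. By Step 1, $\Lambda(\bar W_k)\le C\lambda^{-\kappa}$ for all $k$, and $\Lambda(\bar W_k)\le C$ for $k\ge N_1$. For $N$ large enough it follows that

$$\sigma_{N-1}\le Cm^{-1/2},\qquad E\,\Gamma(W_{N-1})^2\ll1.\tag{A.11}$$

**Step 4: the expansion.** By (A.9),

$$\hat\zeta-\zeta=-\Delta_N+\int a\tilde T_{N-1}+\xi_N(a).$$

The first two terms are $o_p(n^{-1/2})$ by (A.8) and (A.11). So is the part of $\xi_N(a)$ that comes from $R^{(2)}$, by Lemma 4 and (A.11). What remains is the centered average of $a\hat\psi/\hat f$ over $\mathcal S$.

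By (A.6), (A.10) and (A.11), $\zeta_{N-1}-\zeta=o_p(1)$, and uniformly near $\mathcal U$,

$$|W_{N-1}-\Phi|+|W_{N-1}'-\Phi'|=O_p(\lambda^{\gamma-1}+\lambda^{-2}m^{-1/2})=o_p(1).$$

Since $\psi=Y^2-E(Y^2\mid X)-\Phi'(\mu)\varepsilon$, it follows that

$$|\hat\psi-\psi|\le o_p(1)(1+|\varepsilon|)\quad\text{uniformly on }\mathcal X_L.\tag{A.12}$$

Chebyshev's inequality, conditionally on the auxiliary subsamples, now gives (10).

The summands in (10) have mean zero, bounded fourth moments and covariance $\Omega=\int aa^T\Sigma/f$. The identity $\int aw^T=I$, the Cauchy–Schwarz inequality and A4 bound the eigenvalues of $\Omega$ away from zero. By (A.12), $\hat\Omega-\Omega=o_p(1)$. Lyapunov's theorem completes the proof. All bounds are uniform over $\mathcal P$ and over $L$-admissible weights. ∎

### A.4 Proof of Theorem 3.2

If $d^T\tilde w=0$, then $d^Tw$ is a function of $\mu$. Integrating it against the weight (6), built from $\mu$, gives $d=0$. Thus $\mathcal I$ is positive definite.

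Put $Q(a)=\int|a|^2\Sigma/f$ and $a^*=\mathcal I^{-1}f\tilde w/\Sigma$. Then $\mu_*a^*=0$, $\int a^*w^T=I$ and $Q(a^*)=\operatorname{tr}\mathcal I^{-1}$.

For fixed $L$, the admissible weights lie in a fixed compact set of continuous functions. By (A.12) and Chebyshev's inequality on a finite net, $\sup_a|\hat Q(a)-Q(a)|=o_p(1)$ uniformly over $\mathcal P$. This statement and (10) hold uniformly for each fixed $L$. They therefore also hold along some deterministic sequence $L_n\to\infty$.

Now fix a law in $\mathcal P$. We approximate $a^*$ by admissible weights. Define $a_l$ as $a^*$ with $f$ replaced by $f1_{\mathcal X_l}$, both as a factor and inside $\bar w$, leaving $\mathcal I$ unchanged. Then $\mu_*a_l=0$, and $a_l\to a^*$ in $L^2$ by bounded convergence.

Fix a large $l$, and take a smooth $A$, supported in $\mathcal X_{2l}$, that is close to $a_l$ in $L^2$. By Lemma 2 and duality, $\|\mu_*A\|_2\le C\|A-a_l\|_2$. Under (5), $\hat\mu_*A\to\mu_*A$ uniformly, because the convergence holds weakly and these functions are bounded in $C^{s-1}$. With $\omega$ and $q$ taken for the value $2l$, the weight

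$$a^\circ=A-\omega\cdot(\hat\mu_*A/q)(\hat\mu)$$

satisfies $\hat\mu_*a^\circ=0$. By choosing $l$ and then $A$, it can be made as close to $a^*$ in $L^2$ as we wish, for large $n$. The normalized weight $(\int a^\circ w^T)^{-1}a^\circ$ is then also close to $a^*$, and it is $L$-admissible for a fixed $L$. Consequently $Q(\hat a)\le Q(a^*)+o_p(1)$, and $\|\hat a\|_2=O_p(1)$.

Extend $\bar w$ by zero to $\mathbb R$. Approximation by continuous functions and Lemma 2 give $\|\bar w(\hat\mu)-\bar w(\mu)\|_2=o_p(1)$. By admissibility,

$$\int\hat a^Ta^*\Sigma/f=\operatorname{tr}\mathcal I^{-1}+\int\hat a^T\mathcal I^{-1}\{\bar w(\hat\mu)-\bar w(\mu)\}=Q(a^*)+o_p(1).$$

Hence $Q(\hat a-a^*)=o_p(1)$. The stated expansion follows from (10) and $|\mathcal S|/n\to1$.

Under normality, a smooth direction $(\dot\mu,\dot V,\dot\zeta)$ has score

$$S=\frac{\dot\mu\varepsilon}{v}+\{V'(\mu)\dot\mu+\dot V(\mu)+\dot\zeta^Tw\}\frac{\varepsilon^2-v}{2v^2}.$$

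Since $E(S\psi\mid X)=\dot V(\mu)+\dot\zeta^Tw$, the influence function $\mathcal I^{-1}\tilde w\psi/\Sigma$ is a gradient of $\zeta$. Here $\Sigma=2v^2+vV'(\mu)^2$. The choice

$$\dot\zeta=d,\qquad \dot V=-d^T\bar w,\qquad \dot\mu=-vV'(\mu)\,d^T\tilde w/\Sigma$$

gives $S=d^T\tilde w\psi/\Sigma$, and it is an $L^2$ limit of smooth directions. The gradient thus lies in the closed tangent space, which proves efficiency (van der Vaart, 1998, Section 25.3).The same gradient calculation applies when the error law and $f$ vary, because differentiating (1)–(2) along any regular path gives $E(S\psi\mid X)=\dot V(\mu)+\dot\zeta^Tw$. ∎

### A.5 Proof of Theorem 3.3

Let $\alpha>0$ be small, and put $\rho=n^{-1/2+\alpha}$ and $\beta=n^{-3\alpha}$, so that $n\beta\rho^2\to0$. We construct two priors on $\mathcal P'$, one with $\zeta=0$ and one with $|\zeta|$ a fixed multiple of $\rho$, whose mixtures merge in total variation. This proves the theorem with $\alpha/2$ in place of $\alpha$.

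Divide $[0,1]^p$ into cubes of side $h$, with $1/h$ an integer specified below. In each cube take smooth functions $\chi_0$ and $\chi_1$, with values in $[0,1]$ and support in the interior, such that:

- $\chi_0=1$ on the support of $\chi_1$;
- $\chi_1=1$ outside a fraction $O(\beta)$ of the cube;
- derivatives of order $j$ are $O\{(\beta h)^{-j}\}$.

The priors are independent across cubes. We condition on the cube to which each observation belongs, which has the same distribution under both priors. The squared Hellinger distance is then at most the sum of its values over the cubes.

Consider a cube containing $M$ observations $O_i$. Let $\|\cdot\|$ be the $L^2$ norm under a product reference law $P_0$, and let $\mathsf E$ be the prior expectation. If $1+g$ is the likelihood ratio of one observation, then

$$\mathsf E\prod_{i=1}^M\{1+g(O_i)\}=\sum_{S\subset\{1,\dots,M\}}\mathsf Eg^{\otimes|S|}(O_S).\tag{A.13}$$

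Terms with different $S$ are orthogonal. Let $\ell(t,d)$ be the ratio of the Normal$(t,1+d)$ density to the standard normal density. Near the origin it is a smooth $L^2$-valued function of $(t,d)$, and $\partial_d\ell(0,0)=\frac12\partial_t^2\ell(0,0)=(z^2-1)/2$.

The hypothesis of the theorem implies at least one of the following two cases.

**Case 1: $p>4s$.** This is the known device of hiding variance in the mean (Wang *et al.*, 2008). Take $nh^p\asymp\beta$. For small $\alpha$, $\rho^{1/2}=o\{(\beta h)^s\}$.

Under the null prior, let $V=1$, $\zeta=0$ and $\mu=x_1\pm\{\rho(1+x_2)\}^{1/2}\chi_1$, with independent fair signs across cubes. Under the alternative, let $V=1+\rho$, $\zeta=(\rho,0,\dots,0)^T$ and $\mu=x_1$. These laws belong to $\mathcal P'$ for large $n$.

Use the alternative as $P_0$. Then $\|g\|^2\le C\rho$. Averaging over the sign removes odd powers of the mean shift, and the terms of order $\rho$ cancel wherever $\chi_1=1$. Thus $\|\mathsf Eg\|^2\le C(\beta\rho^2+\rho^4)$. Since $E\binom Mr\le(nh^p)^r/r!$, (A.13) bounds the expected squared Hellinger distance by

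$$h^{-p}\sum_{r\ge1}\frac{(nh^p)^r}{r!}\|\mathsf Eg^{\otimes r}\|^2\le C(n\beta\rho^2+n\rho^4)\to0.$$

**Case 2: $p>2s(s+\gamma-2)$.** In this case, redefine $\lambda=\rho^{1/(s+\gamma-1)}$, and take $nh^p\lambda^2\asymp\beta$. At $\alpha=0$, the quantities $\lambda$ and $h^s$ are of order $n$ to the powers

$$-\frac1{2(s+\gamma-1)}\qquad\text{and}\qquad-\frac{s(s+\gamma-2)}{p(s+\gamma-1)}.$$

The first exponent is strictly smaller. For small $\alpha$ we therefore have

$$\lambda=o\{(\beta h)^s\},\qquad \lambda^2+\lambda^{4(s-1)}\le\beta,$$

and $nh^p$ grows as a power of $n$. By a binomial tail bound, we may assume that $M\le2nh^p$ in every cube. Then $M\lambda^2\le C\beta$, and there are at most $n$ cubes.

**Step 1: the priors.** Fix an integer $J\ge1/\alpha$. In each cube, let $\Theta$ be a sum of $J$ independent variables uniform on $(-\pi,\pi)$. If $\Psi$ is $2\pi$-periodic with mean zero, then

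$$\mathsf E\{\Theta^j\Psi(\Theta)\}=0\qquad(0\le j<J).\tag{A.14}$$

Indeed, each monomial in $\Theta^j$ omits one of the summands, which can be integrated first. This identity plays the role of moment matching in Lepski *et al.* (1999).

For $\theta=\pm1$ and a small constant $c_0>0$, let

$$\mu_\theta=x_1+\lambda\Theta\chi_0+\theta c_0\lambda^sx_2\chi_1\cos(x_1/\lambda+\Theta),\qquad V(u)=1+c_0\lambda^\gamma\sin(u/\lambda),$$

with $\zeta_+=0$ and $\zeta_-=(c_0^2\rho,0,\dots,0)^T$. Then $\|\mu_\theta-x_1\|_{C^s}$ and $\|V-1\|_{C^\gamma}$ are at most $Cc_0+o(1)$, and $\partial_1\mu_\theta\to1$ uniformly. Both priors are therefore supported on $\mathcal P'$.

Put $t_\theta=\mu_\theta-x_1$ and $d_\theta=V(\mu_\theta)+\zeta_\theta^Tw-1$. Then

$$|t_\theta|\le C\lambda,\qquad |t_+-t_-|\le C\lambda^s,\qquad |d_\theta|\le C\lambda^\gamma.$$

Since $\chi_0=1$ wherever $\chi_1\ne0$, the formula for a difference of sines gives

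$$d_+-d_-=c_0^2\rho x_2\{2\chi_1\cos^2(x_1/\lambda+\Theta)-1\}+O(\rho\lambda^{2(s-1)}).\tag{A.15}$$

The expression in braces has prior mean $\chi_1-1$. Outside the thin boundary layer, the resonance therefore cancels the difference in $\zeta$ on average.

**Step 2: the contribution of the variance.** Let $P_0$ have $X$ uniform on the cube and $Z=Y-X_1$ standard normal given $X$. Put

$$g_\theta=\ell(t_\theta,d_\theta)-1,\qquad \bar g_\theta=\ell(t_\theta,0)-1,\qquad k_\theta=g_\theta-\bar g_\theta.$$

Let $L_\theta$ and $\bar L_\theta$ be the mixtures (A.13) formed from $g_\theta$ and $\bar g_\theta$. Smoothness of $\ell$ and $\lambda^{s+\gamma}=\lambda\rho$ give

$$\|g_\theta\|+\|\bar g_\theta\|\le C\lambda,\qquad \|g_+-g_-\|+\|\bar g_+-\bar g_-\|\le C\lambda^s,\qquad \|k_\theta\|\le C\lambda^\gamma,$$

$$\|k_+-k_--(d_+-d_-)(Z^2-1)/2\|\le C\lambda\rho.$$

By (A.15), $\|k_+-k_-\|\le C\rho$ and $\|\mathsf E(k_+-k_-)\|^2\le C\beta\rho^2$.

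For $r\ge2$, write

$$g_\theta^{\otimes r}-\bar g_\theta^{\otimes r}=\sum_{i=1}^rg_\theta^{\otimes(i-1)}\otimes k_\theta\otimes\bar g_\theta^{\otimes(r-i)}.$$

Changing the sign of $\theta$ one factor at a time changes this expression by at most

$$r^2C^r(\rho\lambda^{r-1}+\lambda^{s+\gamma}\lambda^{r-2})=2r^2C^r\rho\lambda^{r-1}$$

in norm. Orthogonality in (A.13) now gives

$$\|(L_+-\bar L_+)-(L_--\bar L_-)\|^2\le CM\beta\rho^2+\sum_{r\ge2}\frac{M^r}{r!}\,4r^4C^{2r}\rho^2\lambda^{2r-2}\le CM\beta\rho^2.\tag{A.16}$$

**Step 3: the contribution of the mean.** Let $\Xi_\theta(t,y)$ be the likelihood ratio of the $M$ observations under unit variance and mean shift

$$t\chi_0+\theta c_0\lambda^sx_2\chi_1\cos(x_1/\lambda+y).$$

Then $\bar L_\theta=\mathsf E\,\Xi_\theta(\lambda\Theta,\Theta)$ and $\Xi_-(t,y)=\Xi_+(t,y+\pi)$. Every $t$-derivative of $\Xi_+-\Xi_-$ is therefore periodic in $y$ with mean zero. Expand in $t$ about zero. By (A.14), all terms of order below $J$ have prior mean zero.

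Given the design and $|t|\le J\pi\lambda$, we have $\Xi_\theta=\exp(\nu^TZ-|\nu|^2/2)$ for a vector $\nu\in\mathbb R^M$ with $|\nu|^2\le CM\lambda^2\le1$. Differentiation in $t$ moves $\nu$ along a fixed vector of length at most $M^{1/2}$. The derivative of order $J$ is the $J$th power of that length, times $\Xi_\theta$, times a Hermite polynomial in a unit linear combination of $Z-\nu$. Its norm is thus at most $CM^{J/2}$, and

$$\|\bar L_+-\bar L_-\|^2\le C(M\lambda^2)^J\le C\beta^J\le Cn^{-3}.\tag{A.17}$$

**Step 4: Hellinger distance.** Splitting according to whether $L_-\ge1/2$, and using the Cauchy–Schwarz inequality, gives

$$\int(L_+^{1/2}-L_-^{1/2})^2dP_0\le3\|L_+-L_-\|^2+P_0(L_-<1/2).$$

A normal integral shows that $E_0\,\ell(t,d)^{-j}\le\exp\{Cj^2(t^2+d^2)\}$ when $j\ge1$ and $j(|t|+|d|)$ is small. Take $j=(\log n)^2$. The inequalities of Markov and Jensen give

$$P_0(L_-<1/2)\le2^{-j}\exp(Cj^2M\lambda^2)=o(n^{-3}).$$

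By (A.16) and (A.17), the squared Hellinger distances over all cubes sum to at most $Cn\beta\rho^2+Cn^{-2}$. This tends to zero, which proves the theorem. ∎
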